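\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,enumitem}
\usepackage[colorlinks,linkcolor=magenta,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\E}{\mathbf{E}}
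\renewcommand{\Pr}{\mathbf{Pr}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\sgn}{\mathrm{sign}}
\newcommand{\cube}{\{\pm1\}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}

\title{Learning Mixtures of Linear Classifiers on the Boolean Hypercube\\ in Quasi-Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study mixtures of $r$ linear classifiers whose covariates are uniform on $\cube^n$. Our main result is an algorithm that learns any such mixture to total variation error $\eps$ in time $(n/\eps)^{\wt O(r^2\log(1/\eps))}$, with no assumption on weights, margins or separation. The same algorithm learns any function of $r$ halfspaces from uniform random examples. Earlier bounds for this task had an exponent polynomial in $1/\eps$, even for the intersection of two halfspaces.

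We also show that Statistical Query (SQ) algorithms for mixtures have complexity $n^{\Omega(r+\log^c(1/\eps))}$ for a constant $c>0$ and $\eps\le c/r^2$, even if the mixture is uniform and well separated. Without separation, four components already rule out polynomial complexity. This answers a question of Diakonikolas, Kane and Sun. The algorithm rests on a new structural theorem: every halfspace has a representation with margin $\eps^{O(\log\log(1/\eps))}$ on all but an $\eps$ fraction of the hypercube.
\end{abstract}

\section{Introduction}\label{sec:intro}

Efficient algorithms for latent variable models are usually analyzed under Gaussian covariates, and so are the lower bounds that explain their limits. This paper asks what happens to one of the simplest supervised mixture models when the covariates are Boolean.

A \emph{linear classifier}, or \emph{halfspace}, is a function $h(\bx)=\sgn(\ip{\bw}{\bx}+\theta)$, where $\sgn(0)=1$. It is \emph{homogeneous} if $\theta=0$. A mixture of $r$ linear classifiers is given by halfspaces $h_1,\dots,h_r$ and a probability vector $(p_1,\dots,p_r)$. To generate a sample $(\bx,y)$, we draw $\bx$ uniformly from $\cube^n$, draw a hidden index $j$ with probability $p_j$, and set $y=h_j(\bx)$. Thus $\E[y\mid\bx]=\sum_jp_jh_j(\bx)$. The task is density estimation: to find a distribution within total variation distance $\eps$ of the law of $(\bx,y)$.

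The statistical side of the problem is simple. There are $2^{O(n^2)}$ halfspaces on the hypercube, so discretizing the $p_j$ and applying hypothesis selection shows that $\poly(n,r,1/\eps)$ samples suffice.

On the computational side, much is known for Gaussian covariates and homogeneous classifiers. Say that the unit normals $\bv_j$ are \emph{$\Delta$-separated} if $\|\bv_i\pm\bv_j\|_2\ge\Delta$ for all $i\ne j$. Chen, De and Vijayaraghavan~\cite{CDV22} learn uniform $\Delta$-separated mixtures in time $n^{O(\log(r)/\Delta^2)}\poly(1/\eps)$. Diakonikolas, Kane and Sun~\cite{DKS23} proved an SQ lower bound of $n^{\poly(1/\Delta)\log r}$. They asked for information-computation tradeoffs under a fixed non-Gaussian distribution, and named the uniform distribution on the hypercube.

On the hypercube, the standard tool is the low-degree algorithm of Klivans, O'Donnell and Servedio~\cite{KOS04}. It learns mixtures in time $n^{\poly(1/\eps)}$, Boolean functions of $r$ halfspaces in time $n^{O(r^2/\eps^2)}$, and, by a result of Kane~\cite{Kan14}, intersections of $r$ halfspaces in time $n^{O(\log(r)/\eps^2)}$. These bounds say nothing once $\eps\le1/\sqrt n$. A better dependence on $\eps$ is known if the halfspaces have small integer weights~\cite{KOS04} or a large margin~\cite{KS08}, or if the learner may make membership queries~\cite{GKM12}. For arbitrary weights and random examples, we know of no earlier algorithm that runs in quasi-polynomial time for every inverse polynomial $\eps$, even for the intersection of two halfspaces.
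\begin{center}
\emph{What is the complexity of learning a few linear classifiers on the hypercube?\\
Is an exponential dependence on $1/\eps$ necessary?}
\end{center}
We show that quasi-polynomial time suffices. For mixtures, we also show that SQ algorithms require quasi-polynomial complexity.

\subsection{Our Results}\label{ssec:results}

Our algorithm only uses the fact that the label depends on $\bx$ through $r$ halfspaces. We write $\wt O(X)$ for $O(X\log^{O(1)}(2X))$.

\begin{theorem}[Main Result: Quasi-Polynomial Time Algorithm]\label{thm:alg}
Let $0<\eps\le1/2$. Suppose that $\bx$ is uniform on $\cube^n$, that $y\in\cube$, and that
\[
g(\bx):=\E[y\mid\bx]=G(h_1(\bx),\dots,h_r(\bx))
\]
for unknown halfspaces $h_1,\dots,h_r$ and an unknown function $G:\cube^r\to[-1,1]$. There is an algorithm that, given $r$, $\eps$ and random samples, runs in time
\[
(n/\eps)^{\wt O(r^2\log(1/\eps))}
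\]
and, with probability at least $99/100$, outputs a circuit for a function $f:\cube^n\to[-1,1]$ with $\E|f(\bx)-g(\bx)|\le\eps$. In particular, mixtures of $r$ linear classifiers can be learned to total variation error $\eps$ in this time.
\end{theorem}

If $G$ is Boolean, then $\Pr[\sgn(f(\bx))\ne g(\bx)]\le\E|f-g|$. We therefore obtain the following.

\begin{corollary}\label{cor:pac}
Intersections of $r$ halfspaces, and all other Boolean functions of $r$ halfspaces, are PAC learnable under the uniform distribution on $\cube^n$ in time $(n/\eps)^{\wt O(r^2\log(1/\eps))}$.
\end{corollary}

For constant $r$, the exponent drops from $O(1/\eps^2)$ to $\wt O(\log(1/\eps))$. The running time remains quasi-polynomial for polylogarithmically many halfspaces and inverse quasi-polynomial error.

\paragraph{The SQ Model}
Our lower bound holds in Kearns' model~\cite{Kea98}, in which the learner sees approximate expectations instead of samples.

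\begin{definition}[$\mathrm{STAT}$ Oracle]
Let $D$ be a distribution on $\cube^n\times\cube$. Given a function $\phi$ with values in $[-1,1]$, the oracle $\mathrm{STAT}(\tau)$ returns an arbitrary number within $\tau$ of $\E_D[\phi(\bx,y)]$. An \emph{SQ algorithm with tolerance $\tau$} accesses $D$ only through adaptive calls to this oracle.
\end{definition}

The algorithm of Theorem~\ref{thm:alg} is an SQ algorithm. The next theorem shows that both $r$ and $\log(1/\eps)$ must appear polynomially in its exponent.

\begin{theorem}[SQ Lower Bound]\label{thm:lb}
There are constants $c,C>0$ with the following property. Let $r\ge16$, $\eps\le c/r^2$ and $n\ge C(r+\log(1/\eps))^2$, and put $K=r+\log^c(1/\eps)$. Consider uniform mixtures of at most $r$ homogeneous linear classifiers on $\cube^n$ with $0.9$-separated normals. Every SQ algorithm that learns these mixtures to total variation error $\eps$ with probability $2/3$ either uses tolerance $n^{-\Omega(K)}$ or makes $n^{\Omega(K)}$ queries.

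If separation is not required, the conclusion holds with $K=\log^c(1/\eps)$ for uniform mixtures of four homogeneous classifiers.
\end{theorem}

Together, the two theorems show that the SQ complexity is $n^{(r\log(1/\eps))^{\Theta(1)}}$ in this range of parameters. They do not determine the polynomial in the exponent.

\begin{remark}
The hypercube is harder than Gaussian space in two ways. Under Gaussian covariates, constant separation gives running time $n^{O(\log r)}\poly(1/\eps)$~\cite{CDV22}. On the hypercube, the exponent is at least linear in $r$, and sixteen separated components already require SQ complexity $n^{\Omega(\log^cn)}$ at $\eps=1/n$. Our hard instances are also separated as functions: any two components disagree on between $3/8$ and $5/8$ of the inputs.
\end{remark}

The main ingredient of Theorem~\ref{thm:alg} concerns a single halfspace. A given linear form may be extremely close to zero on a large part of the hypercube. We show that one can always pass to a form that is not, while changing the halfspace only on a set of much smaller measure.

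\begin{theorem}[Margin Representation]\label{thm:margin}
Let $h$ be a halfspace on $\cube^n$, let $b\ge1$ be an integer, and let $\lambda\ge4b$. There are an affine function $\ell$ and a set $\cE\subseteq\cube^n$ with $\Pr[\cE]\le e^{-\lambda^2/4}$ such that
\begin{enumerate}[label=(\roman*)]
\item $\sgn(\ell(\bx))=h(\bx)$ and $|\ell(\bx)|\le\lambda^{8b}$ for all $\bx\notin\cE$;
\item $\Pr[\bx\notin\cE\text{ and }|\ell(\bx)|<1]\le2^{-b}$.
\end{enumerate}
\end{theorem}

The theorem also bears on the low-weight approximation of halfspaces, a problem introduced by Servedio~\cite{Ser07}.

\begin{corollary}\label{cor:weights}
For $\eps\le1/4$, every halfspace on $\cube^n$ agrees on a $1-\eps$ fraction of inputs with a halfspace whose weights are integers and have Euclidean norm $\sqrt n\cdot(1/\eps)^{O(\log\log(1/\eps))}$.
\end{corollary}

De, Diakonikolas, Feldman and Servedio~\cite{DDFS14} proved this with exponent $O(\log^2(1/\eps))$. The exponent $\log\log(1/\eps)$ is optimal. Indeed, H\aa stad~\cite{Has94} constructed halfspaces on $m$ variables that need weights $m^{\Omega(m)}$, and we may take $\eps=2^{-m-1}$.

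\subsection{Technical Overview}\label{ssec:overview}

Approximating a halfspace by a polynomial in $L^1$ or $L^2$ can require degree $\poly(1/\eps)$. We ask for less. For each Boolean function $F$ of the $r$ halfspaces, we construct a polynomial $P$ with $F\cdot P\ge1-\xi$, where $\xi\ge0$ has small expectation. The polynomial may be very large at points where its sign is correct. Such polynomials suffice for a boosting procedure that works on the level sets of its current hypothesis, in the style of regression graphs~\cite{Kal04} and multicalibration~\cite{HKRR18}.

When all points have a margin, polynomials with the correct sign come from Newman's rational approximation~\cite{New64}, as in~\cite{BRS95,KOS04,KS08}. It is tempting to replace each halfspace by a low-weight approximator and apply this construction. The difficulty is that $|P|$ ranges over far more than the reciprocal of the approximation error, so the few wrong points could dominate $\E[\xi]$. Theorem~\ref{thm:margin} separates two kinds of wrong points. The set $\cE$ has Gaussian-small measure in $\lambda$, while the degree grows only with $\log\lambda$, so it can be made negligible. The remaining wrong points are very close to one of the hyperplanes. By placing more of Newman's nodes near zero, we make $P$ itself tiny there.

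To prove Theorem~\ref{thm:margin}, we scale the linear form so that it lies in $[-1,1]$ with probability about $2^{-b}$. An argument from inverse Littlewood--Offord theory~\cite{TV09} shows that, up to a small remainder, all weights are signed sums of at most $b$ generators. The generators may be enormous. We replace them by a vertex of a polyhedron that preserves the small values of the form and the signs of its large values. Vertices of related linear programs were used to obtain anti-concentration by Diakonikolas and Servedio~\cite{DS13}. Our polyhedron has dimension at most $b$, and concentration forces many of its constraints to be tight. This makes the denominator in Cramer's rule nearly as large as the numerator.

For the lower bound, we construct four halfspaces on $\poly(k)$ variables whose sum is nonzero and orthogonal to all polynomials of degree $k$. The halfspaces cancel outside one hyperplane. On that hyperplane, their sum has a sign pattern of high threshold degree, as in~\cite{MP69,She13a,She13b}. Duality then gives orthogonality under \emph{some} measure, whereas we need the uniform measure. We realize the required measure as the number of Boolean solutions of a linear equation. The auxiliary variables must not help a low-degree polynomial. We hide them by secret sharing, as in private circuits~\cite{ISW03}, and by parity constraints on graphs~\cite{Tse68}.

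\section{Preliminaries}\label{sec:prelims}

\paragraph{Notation}
Logarithms are in base two. Unless stated otherwise, probabilities and norms of functions refer to the uniform distribution. We write $\chi_S(\bx)=\prod_{i\in S}x_i$ and $\wh f(S)=\E[f\chi_S]$, and we abbreviate $\bh(\bx)=(h_1(\bx),\dots,h_r(\bx))$. For $f:\cube^n\to[-1,1]$, let $D_f$ be the distribution of $(\bx,y)$ with $\bx$ uniform and $\E[y\mid\bx]=f(\bx)$. Then $\dtv(D_f,D_g)=\frac12\E|f-g|$. After a small increase of the threshold, every halfspace is the sign of an affine function with no zero on the hypercube.

\begin{definition}
A function on $\cube^s$ or $\{0,1\}^s$ is \emph{$k$-orthogonal} if it is orthogonal to all polynomials of degree at most $k$. Equivalently, it is orthogonal to all functions of at most $k$ coordinates.
\end{definition}

\paragraph{Probabilistic Facts}
Part (b) below is due to Erd\H os~\cite{Erd45}. The other parts are the Hoeffding, Berry--Esseen and Bonami inequalities; see~\cite{OD14}.

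\begin{fact}\label{fact:prob}
Let $\bx$ be uniform on $\cube^m$, let $\bw\in\R^m$ be nonzero, and let $I$ be a closed interval of length $2$.
\begin{enumerate}[label=(\alph*)]
\item $\Pr[|\ip{\bw}{\bx}|>\lambda\|\bw\|_2]\le2e^{-\lambda^2/2}$ for all $\lambda>0$.
\item If $|w_i|>1$ for all $i$, then $\Pr[\ip{\bw}{\bx}\in I]\le1/\sqrt m$.
\item If $|w_i|\le1$ for all $i$, then $\Pr[\ip{\bw}{\bx}\in I]\le3/\|\bw\|_2$.
\item If $Q$ is a polynomial of degree at most $k$, then $\|Q\|_4^2\le3^k\|Q\|_2^2$.
\end{enumerate}
\end{fact}

\section{Warmup: Learning from Soft Sign Representations}\label{sec:boost}

We first reduce Theorem~\ref{thm:alg} to a statement about polynomials.

\begin{definition}\label{def:soft}
Halfspaces $h_1,\dots,h_r$ have a \emph{$(k,B,\eta)$-soft sign representation} if there is a function $\xi\ge0$ with $\E[\xi]\le\eta$ such that the following holds. For every $F:\cube^r\to\cube$, some polynomial $P_F$ of degree at most $k$ satisfies $\|P_F\|_2\le B$ and
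\[
F(\bh(\bx))\,P_F(\bx)\ge1-\xi(\bx)\qquad\text{for all }\bx\in\cube^n.
\]
\end{definition}

\begin{proposition}\label{prop:boost}
In the setting of Theorem~\ref{thm:alg}, suppose that $h_1,\dots,h_r$ have a $(k,B,\eps/4)$-soft sign representation with $k,B\ge1$. Then an SQ algorithm that is given $k$, $B$ and $\eps$ finds $f$ with $\E|f-g|\le\eps$. Its running time and inverse tolerance are $\poly((n+1)^k,B,1/\eps)$.
\end{proposition}

\begin{proof}
There are at most $M=(n+1)^k$ sets $S\subseteq[n]$ with $|S|\le k$. Put $\gamma=1/\lceil8MB/\eps\rceil$ and $V=\gamma\Z\cap[-1,1]$, so that $|V|\le3/\gamma$. The algorithm maintains a function $f:\cube^n\to V$, initially zero, and repeats the following steps.
\begin{enumerate}[leftmargin=*]
\item For all $v\in V$ and $|S|\le k$, obtain an estimate $\wt\rho(v,S)$ within $\gamma^2/3$ of
\[
\rho(v,S)=\E\big[(y-v)\,\chi_S(\bx)\,\I[f(\bx)=v]\big].
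\]
\item If $\sum_v|\wt\rho(v,S)|<3\gamma$ for every $S$, output $f$.
\item Otherwise, choose a set $S$ that violates this inequality. Put $u(\bx)=\sgn(\wt\rho(f(\bx),S))\chi_S(\bx)$, and replace $f$ by $f+\gamma u$, truncated to $[-1,1]$.
\end{enumerate}
For each $S$, the estimation errors sum to at most $\gamma$.

Suppose that $\E|g-f|>\eps$. For $v\in V$, let $P_v$ be the polynomial associated with the Boolean function $\sgn(G-v)$. Then $(g-v)P_v\ge|g-v|(1-\xi)$ everywhere. Since $|g-f|\le2$,
\[
\frac\eps2\le\E[|g-f|(1-\xi)]\le\sum_v\E\big[(g-v)P_v\,\I[f=v]\big]
=\sum_{v,S}\wh{P_v}(S)\rho(v,S)\le B\sum_{v,S}|\rho(v,S)|.
\]
Hence some $S$ has $\sum_v|\rho(v,S)|\ge\eps/(2MB)\ge4\gamma$, and the algorithm does not stop. So any output is correct.

In Step 3 we have $\E[(g-f)u]=\sum_v\sgn(\wt\rho(v,S))\rho(v,S)\ge2\gamma$. Therefore
\[
\|g-f-\gamma u\|_2^2\le\|g-f\|_2^2-3\gamma^2,
\]
and truncation does not increase the distance to $g$. Since $\|g\|_2\le1$, there are at most $1/\gamma^2$ updates. Each update is described by a set $S$ and $|V|$ signs, and $f$ is evaluated by replaying the updates. All costs are thus polynomial in $n$ and $1/\gamma$.
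\end{proof}

\section{Quasi-Polynomial Time Learning via Margin Representations}\label{sec:alg}

In this section we prove that soft sign representations of low degree always exist.

\begin{proposition}\label{prop:soft}
Let $0<\eta\le1/2$ and $b=\lceil\log(6r/\eta)\rceil$. Any $r$ halfspaces on $\cube^n$ have a $(k,B,\eta)$-soft sign representation with
\[
k=O\big(r^2\log(2r)\cdot b\log(rb)\big),\qquad \log B=O\big(k\cdot b\log(rb)\big).
\]
\end{proposition}

\begin{remark}
For $r=2$, the degree is optimal up to the factor $\log\log(1/\eta)$. If $\eta<2^{-n}$, then $\xi<1$ everywhere, so $P_F$ has the correct sign at every point. Sherstov~\cite{She13b} showed that this can require degree $\Omega(n)$.
\end{remark}

\subsection{Construction of the Margin Representation}\label{ssec:margin}

The first lemma describes the weights of a linear form that is often small.

\begin{lemma}\label{lem:generators}
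Suppose that $\Pr[|\ip{\bw}{\bx}|\le1]\ge2^{-b}$. Then there are an integer $0\le s\le b$, a vector $\bu\in\R^s$, and vectors $\bc_i\in\{0,\pm1\}^s$ that include the standard basis, such that
\[
w_i=\ip{\bu}{\bc_i}+e_i\quad\text{for all }i,\qquad\text{where }\|\be\|_2\le4\cdot2^b.
\]
\end{lemma}

\begin{proof}
Call a set $J$ of coordinates \emph{dissociated} if $|\sum_{j\in J}a_jw_j|>1$ for every nonzero $a\in\{0,\pm1\}^J$. For such a set, once the coordinates outside $J$ are fixed, at most one assignment to $J$ gives $|\ip{\bw}{\bx}|\le1$. Hence $|J|\le b$.

Take a maximal dissociated set $J$ and let $\bu=(w_j)_{j\in J}$. For $i\in J$, let $\bc_i$ be the corresponding basis vector. If $|w_i|\le1$, let $\bc_i=0$. For any other $i$, the set $J\cup\{i\}$ is not dissociated, and a combination that witnesses this must involve $w_i$. This gives $\bc_i$ with $|w_i-\ip{\bu}{\bc_i}|\le1$.

We now apply Fact~\ref{fact:prob} to the large weights and to the small weights, each time conditioning on the other coordinates. By (b), at most $4^b$ coordinates have $|w_i|>1$. By (c), the remaining weights have Euclidean norm at most $3\cdot2^b$. Thus $\|\be\|_2^2\le10\cdot4^b$.
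\end{proof}

The second lemma is an anti-concentration bound in the spirit of Hal\'asz~\cite{Hal77}. Its short Fourier-analytic proof is in Appendix~\ref{app:omitted}.

\begin{lemma}\label{lem:atoms}
Let $s\ge1$ and $\bc_i\in\{0,\pm1\}^s$, and suppose that $\Sigma=\sum_i\bc_i\bc_i^\intercal$ is invertible. Then every $\bz\in\Z^s$ satisfies
\[
\Pr\Big[\sum_ix_i\bc_i=\bz\Big]\le\frac{(4s)^s}{\sqrt{\det\Sigma}}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:margin}]
We may assume that $h(\bx)=\sgn(\ip{\bw}{\bx})$, where the linear form has no zero on the hypercube. Indeed, the threshold can be treated as the weight of an extra variable. The function $\ell$ constructed below is linear and $\cE=-\cE$, so fixing the extra variable to $1$ changes neither probability in the statement.

Scale $\bw$ so that
\begin{equation}\label{eq:scale}
\Pr[|\ip{\bw}{\bx}|<1]<2^{-b}\le\Pr[|\ip{\bw}{\bx}|\le1],
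\end{equation}
and apply Lemma~\ref{lem:generators}. With $\bz(\bx)=\sum_ix_i\bc_i$, we have $\ip{\bw}{\bx}=\ip{\bu}{\bz(\bx)}+\ip{\be}{\bx}$. Put $T=8\lambda2^b$, so that $T/2\ge\lambda\|\be\|_2$. If $s=0$, the theorem holds with $\ell(\bx)=\ip{\bw}{\bx}$ and $\cE=\{|\ell|>T/2\}$. Assume from now on that $s\ge1$.

\paragraph{The exceptional set.}
Let $\Sigma=\sum_i\bc_i\bc_i^\intercal\succeq\mathbf I$, and define
\[
Z=\{\bz\in\Z^s:\bz^\intercal\Sigma^{-1}\bz\le s\lambda^2\},\qquad
\cE=\{\bx:\bz(\bx)\notin Z\ \text{ or }\ |\ip{\be}{\bx}|>T/2\}.
\]
Each coordinate of $\Sigma^{-1/2}\bz(\bx)$ is a linear form in $\bx$ with variance one. By Fact~\ref{fact:prob}(a) and $\lambda\ge4b$,
\[
\Pr[\cE]\le2(s+1)e^{-\lambda^2/2}\le e^{-\lambda^2/4}\le2^{-b-1}.
\]

\paragraph{The new linear form.}
Consider the polyhedron of all $\bu'\in\R^s$ such that, for every $\bz\in Z$,
\[
\begin{cases}
\ip{\bu'}{\bz}=\ip{\bu}{\bz}&\text{if }|\ip{\bu}{\bz}|\le T,\\
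\ip{\bu'}{\bz}\ge T&\text{if }\ip{\bu}{\bz}>T,\\
\ip{\bu'}{\bz}\le-T&\text{if }\ip{\bu}{\bz}<-T.
\end{cases}
\]
It contains $\bu$. The set $Z$ is finite and contains the standard basis, so the polyhedron contains no line and has a vertex $\bu^*$. Define
\[
\ell(\bx)=\ip{\bu^*}{\bz(\bx)}+\ip{\be}{\bx}.
\]
Let $\bx\notin\cE$. If $|\ip{\bu}{\bz(\bx)}|\le T$, then $\ell(\bx)=\ip{\bw}{\bx}$. Otherwise both $\ell(\bx)$ and $\ip{\bw}{\bx}$ have the sign of $\ip{\bu}{\bz(\bx)}$, and $|\ell(\bx)|\ge T/2\ge1$. This proves the claim about signs and, by~\eqref{eq:scale}, part (ii).

\paragraph{The size of the new form.}
Call $\bz\in Z$ \emph{tight} if $|\ip{\bu^*}{\bz}|\le T$. Since $\bu^*$ is a vertex, the tight vectors span $\R^s$. Choose tight vectors $\bz_1,\dots,\bz_s$ that maximize $A=|\det(\bz_1,\dots,\bz_s)|$. By Cramer's rule, every tight vector has coordinates in $[-1,1]$ with respect to this basis. A half-open fundamental parallelepiped of the basis contains exactly $A$ integer points. Hence there are at most $3^sA$ tight vectors.

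If $\bx\notin\cE$ and $|\ip{\bw}{\bx}|\le1$, then $|\ip{\bu}{\bz(\bx)}|\le1+T/2\le T$, so $\bz(\bx)$ is tight. This event has probability at least $2^{-b-1}$. Lemma~\ref{lem:atoms} therefore gives
\[
2^{-b-1}\le3^sA\cdot\frac{(4s)^s}{\sqrt{\det\Sigma}}.
\]
On the other hand, by Hadamard's inequality, any $s$ vectors of $Z$ have determinant at most $(\lambda\sqrt s)^s\sqrt{\det\Sigma}$ in absolute value. Using Cramer's rule again, the coordinates of any $\bz\in Z$ in the basis $\bz_1,\dots,\bz_s$ are at most
\[
\frac{(\lambda\sqrt s)^s\sqrt{\det\Sigma}}{A}\le2^{b+1}(12\lambda s^{3/2})^s\le2^{b+1}\lambda^{3b}
\]
in absolute value, where we used $s\le b\le\lambda/4$. Since $|\ip{\bu^*}{\bz_j}|\le T$ for each $j$, every $\bx\notin\cE$ satisfies
\[
|\ell(\bx)|\le sT\,2^{b+1}\lambda^{3b}+T/2\le2\lambda^{4b+3}\le\lambda^{8b}.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:soft}}

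Let $C_0$ be a large absolute constant, and set
\[
\lambda=C_0r^2b^2,\quad t=\lceil8b\log\lambda\rceil,\quad a=4rt,\quad p=\lceil\log(4r)\rceil,\quad k=2pr(a+t+1),\quad B=2^{r+kt+2}.
\]
These values of $k$ and $B$ satisfy the stated bounds. Apply Theorem~\ref{thm:margin} to each $h_j$ to obtain $\ell_j$, and let $\cE$ be the union of the $r$ exceptional sets. Outside $\cE$ we have $\sgn(\ell_j)=h_j$ and $|\ell_j|\le2^t$ for all $j$. Since $p\le b$, we have $kt=O(r^2b^3\log^2\lambda)=O(\lambda^{3/2}\log^2\lambda)$. Hence, if $C_0$ is large enough,
\begin{equation}\label{eq:tail}
\sqrt{\Pr[\cE]}\le\sqrt r\,e^{-\lambda^2/8}\le2^{-(r+kt+b+1)}.
\end{equation}

We use the Newman-type polynomial
\[
R(u)=\prod_{i=-a}^{t}\frac{1+2^{-i}u}{1+2^{-i}}.
\]
It is increasing on $[0,\infty)$, with $R(1)=1$ and $|R(u)|\le R(|u|)$. It has three further properties.
\begin{enumerate}[label=(R\arabic*)]
\item If $2^{-a}\le u\le2^t$, then $|R(-u)|\le R(u)/3$. Indeed, some factor has $2^{-i}u\in[1,2]$.
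\item If $|u|\le2^t$, then $|R(u)|\le2^{t(a+t+1)}$, since each factor is at most $2^t$ in absolute value.
\item If $|u|\le2^{-a}$, then $|R(u)|\le8\cdot2^{-a^2/2}$. Indeed, the product of the numerators is at most $\prod_{j\ge0}(1+2^{-j})<8$, and the product of the denominators is at least $2^{1+2+\dots+a}$.
\end{enumerate}
For $\sigma\in\cube^r$ and $F:\cube^r\to\cube$, define
\[
Q_\sigma(\bx)=\prod_{j=1}^rR(\sigma_j\ell_j(\bx))^{2p},\qquad Q=\sum_\sigma Q_\sigma,\qquad P_F=2\sum_\sigma F(\sigma)Q_\sigma.
\]
These polynomials have degree at most $k$. Moreover $Q_\sigma\ge0$ and $|P_F|\le2Q$ everywhere. We consider three kinds of points.

\paragraph{Points away from the hyperplanes.}
Suppose that $\bx\notin\cE$ and $|\ell_j(\bx)|\ge2^{-a}$ for all $j$. Put $\sigma=\bh(\bx)$. By (R1), $Q(\bx)\le(1+9^{-p})^rQ_\sigma(\bx)\le\frac32Q_\sigma(\bx)$. Therefore
\[
F(\sigma)P_F(\bx)\ge2\big(2Q_\sigma(\bx)-Q(\bx)\big)\ge Q_\sigma(\bx)\ge0.
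\]
If in addition $|\ell_j(\bx)|\ge1$ for all $j$, then $Q_\sigma(\bx)\ge1$.

\paragraph{Points very close to a hyperplane.}
Suppose that $\bx\notin\cE$ and $|\ell_j(\bx)|<2^{-a}$ for some $j$. We have $rt(a+t+1)\le3a^2/8$ and $a^2/8\ge r+b+3$. So (R2) and (R3) give
\[
Q(\bx)\le2^r\big(8\cdot2^{-a^2/2}\cdot2^{rt(a+t+1)}\big)^{2p}\le2^r\big(8\cdot2^{-a^2/8}\big)^{2p}\le2^{-b}.
\]

\paragraph{Exceptional points.}
By (R2), $Q\le2^{r+kt}$ outside $\cE$. By the Cauchy--Schwarz inequality, Fact~\ref{fact:prob}(d) and~\eqref{eq:tail},
\[
\E[Q^2\,\I[\cE]]\le3^k\sqrt{\Pr[\cE]}\,\|Q\|_2^2\le\tfrac12\|Q\|_2^2.
\]
It follows that $\|Q\|_2\le2^{r+kt+1}$, and so $\|P_F\|_2\le B$. A second use of~\eqref{eq:tail} gives $\E[Q\,\I[\cE]]\le\|Q\|_2\sqrt{\Pr[\cE]}\le2^{-b}$.

\medskip
Finally, define
\[
\xi=\I\big[\cE\text{ or }\min\nolimits_j|\ell_j|<1\big]+2Q\cdot\I\big[\cE\text{ or }\min\nolimits_j|\ell_j|<2^{-a}\big].
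\]
This function does not depend on $F$. The first case and the bound $|P_F|\le2Q$ show that $F(\bh)P_F\ge1-\xi$ everywhere. The other two cases and Theorem~\ref{thm:margin}(ii) show that
\[
\E[\xi]\le\Pr[\cE]+r2^{-b}+4\cdot2^{-b}\le(r+5)2^{-b}\le\eta.
\]
This completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:alg}}

Apply Proposition~\ref{prop:soft} with $\eta=\eps/4$. The resulting $k$ and $B$ depend only on $r$ and $\eps$, and they satisfy $k=\wt O(r^2\log(1/\eps))$ and $B=(1/\eps)^{\wt O(r^2\log(1/\eps))}$. Run the algorithm of Proposition~\ref{prop:boost}, answering each query by an empirical average over fresh samples. By Hoeffding's inequality and a union bound, $\poly((n+1)^k,B,1/\eps)$ samples make all answers accurate with probability $99/100$. For a mixture, take $G(\sigma)=\sum_jp_j\sigma_j$ and output $D_f$.\qed

\begin{remark}
The same algorithm works for any unknown covariate distribution that gives each point mass at most $\kappa2^{-n}$. The proof of Proposition~\ref{prop:boost} only needs $\xi$ to have expectation at most $\eps/4$ under that distribution, so it suffices to take $\eta=\eps/(4\kappa)$. The running time is then that of Theorem~\ref{thm:alg} with $\eps/\kappa$ in place of $\eps$.
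\end{remark}

\section{SQ Lower Bounds via Hidden Hyperplane Sections}\label{sec:lb}

\subsection{SQ Lower Bound Machinery}

As in the lower bounds for parities~\cite{Kea98,BFJ94}, we hide a function with no low-degree Fourier coefficients on a random set of coordinates. For $g:\cube^s\to[-1,1]$ and an injection $\pi:[s]\to[n]$, let $g_\pi(\bx)=g(x_{\pi(1)},\dots,x_{\pi(s)})$.

\begin{lemma}\label{lem:junta}
Let $g$ be $k$-orthogonal with $k\ge1$, let $0<\eps<\|g\|_2^2/8$, and let $n\ge\max\{s^2,8^8\}$. No SQ algorithm with tolerance $n^{-k/8}$ and at most $n^{k/8}$ queries learns every $D_{g_\pi}$ to total variation error $\eps$ with probability $2/3$.
\end{lemma}

\begin{proof}
Let $\pi$ be uniformly random, and put $\delta=n^{-k/2}$. For any function $\psi$ on $\cube^n$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:corr}
\E_\pi\ip{\psi}{g_\pi}^2\le\|g\|_2^2\sum_{S\subseteq[s],\,|S|>k}\E_\pi\big[\wh\psi(\pi(S))^2\big]\le\delta\|g\|_2^2\|\psi\|_2^2,
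\end{equation}
because $\binom sj/\binom nj\le(s/n)^j\le\delta$ for $j>k$.

Fix the random bits of the algorithm, and answer every query by its expectation under $D_0$. The queries and the output are then independent of $\pi$. The answer to a query $\phi$ is off by $|\ip{\psi}{g_\pi}|$, where $\psi=(\phi(\cdot,1)-\phi(\cdot,-1))/2$. By~\eqref{eq:corr} and Markov's inequality, all answers are valid except with probability $n^{k/8}\cdot\delta n^{k/4}=n^{-k/8}$.

Suppose that the output is correct for some injection $\pi'$. If it is also correct for $\pi$, then $\|g_\pi-g_{\pi'}\|_2^2\le2\E|g_\pi-g_{\pi'}|\le8\eps<\|g\|_2^2$. This implies $\ip{g_{\pi'}}{g_\pi}>\|g\|_2^2/2$, which has probability at most $4\delta$ by~\eqref{eq:corr}. So the success probability is at most $5n^{-1/8}<2/3$.
\end{proof}

On the hypercube, homogeneity and separation can be imposed at little cost.

\begin{lemma}\label{lem:separate}
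Let $g$ be a $k$-orthogonal average of $r$ halfspaces on $s$ variables.
\begin{enumerate}[label=(\alph*)]
\item There is a $k$-orthogonal average $g'$ of $r$ homogeneous halfspaces on $s+1$ variables with $\|g'\|_2=\|g\|_2$.
\item The function $g'/2$ is an average of $4r$ homogeneous halfspaces on $s+1+3r$ variables. Their normals are $0.9$-separated, and their pairwise correlations are at most $1/4$ in absolute value.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Represent the halfspaces by affine functions with no zeros, and multiply every threshold by a new variable $x_0$. The average becomes $g'=x_0\,g(x_0\bx)$. This replaces each $\chi_S$ by $x_0^{|S|+1}\chi_S$, which preserves the norm and lowers no degree.

(b) Write a component of $g'$ as $h=\sgn(\ell)$, scaled so that the absolute values of the coefficients of $\ell$ sum to at most $1/10$. Introduce three variables $a,b,c$ that are used only for this component. Replace $h$ by the signs of
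\[
a+b+\ell,\qquad a-b+\ell,\qquad-a+c+\ell,\qquad-a-c+\ell.
\]
The first two signs add up to $a+h$ and the last two to $-a+h$, so the four have average $h/2$. Any two of the resulting $4r$ unit normals have inner product at most $1.01/2$ in absolute value, which gives the separation. Finally, $\sgn(a+b+\ell)=(a+b+h-abh)/2$, and similarly for the other three. Hence two halfspaces that come from the same $h$ are orthogonal, while two that come from $h$ and $h'$ have correlation $\E[hh']/4$.
\end{proof}

\subsection{Low-degree Moment Matching with Four Halfspaces}

\begin{proposition}\label{prop:four}
For every $k\ge1$, there are four halfspaces on $\poly(k)$ variables whose sum is $k$-orthogonal and not identically zero.
\end{proposition}

The proof has three steps. We first match moments in $\R^3$, then pass to a weighted hypercube, and finally remove the weights. For $\bv\in\R^3$, put
\[
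\Gamma(\bv)=\sgn(v_1)+\sgn(v_2)+\sgn(v_3)-1.
\]

\begin{lemma}\label{lem:dual}
For every $k\ge1$, there is a nonzero function $m:\Z^3\to\Z_{\ge0}$, supported on $\poly(k)$ points at which $\Gamma\neq0$, such that $\sum_\bv m(\bv)\Gamma(\bv)q(\bv)=0$ for every polynomial $q$ of degree at most $k$. The support points and the values of $m$ have $\poly(k)$ bits.
\end{lemma}

\begin{proof}
Let $N=\binom{k+3}{3}$ be the number of monomials of degree at most $k$, and let $\Lambda=2N^2$. Let $X$ be the set of points $(\sigma_1\Lambda^{i_1},\sigma_2\Lambda^{i_2},\sigma_3\Lambda^{i_3})$ with $i\in[N^2]^3$, $\sigma\in\cube^3$ and $\sigma_1\sigma_2\sigma_3=1$. Each index $i$ gives four points. We have $\Gamma=2$ at one of them and $\Gamma=-2$ at the other three.

We claim that no polynomial $q=\sum_\alpha q_\alpha\bv^\alpha$ of degree at most $k$ has $\Gamma q>0$ on $X$. Take two distinct nonzero terms of $q$. The ratio of their absolute values is a constant times $\Lambda^{\ip{\alpha-\alpha'}{i}}$. It lies in $[1/N,N]$ for at most one value of $\ip{\alpha-\alpha'}{i}$, and hence for at most $N^4$ of the $N^6$ indices. There are fewer than $N^2$ pairs of terms. So at some index, one term exceeds every other by a factor $N$ in absolute value, and $q$ has the sign of this term at all four points. The four signs of a single term have product $1$, whereas those of $\Gamma$ have product $-1$. This proves the claim.

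By the separating hyperplane theorem, $0$ lies in the convex hull of the integer vectors $\Gamma(\bv)(\bv^\alpha)_{|\alpha|\le k}$ with $\bv\in X$. By Carath\'eodory's theorem, it is a convex combination of at most $N+1$ of them that are affinely independent. Their entries have $\poly(k)$ bits. By Cramer's rule, the coefficients are proportional to integers with $\poly(k)$ bits.
\end{proof}

Next, we encode each coordinate $v_j$ as a linear form in a few bits, so that low-degree polynomials in the bits see only low-degree polynomials in $v_j$. Reductions of this kind are due to Sherstov~\cite{She13a,She13b}.

\begin{lemma}\label{lem:weighted}
For every $k\ge1$, there are linear forms $\ell_1,\ell_2,\ell_3$ on $\poly(k)$ bits $\bz$ and a function $\mu(\bz)\in\Z_{\ge0}$ such that $\mu\cdot\Gamma(\ell_1,\ell_2,\ell_3)$ is $k$-orthogonal and not identically zero. The binary expansion of $\mu$ is computed by a Boolean circuit of size $\poly(k)$.
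\end{lemma}

\begin{proof}
Take $m$ from Lemma~\ref{lem:dual}. Let $M=2^{\poly(k)}$ be a power of two that exceeds $\|\bv\|_\infty$ on the support of $m$. The vector $\bz$ consists of three blocks. A block contains integers $a_0,\dots,a_k\in[0,M)$, written in binary, and a vector $\by\in\{0,1\}^{k+1}$. Its linear form is $\ell=\sum_ia_i-M|\by|$, where $|\by|$ is the Hamming weight.

For an integer $v$ with $|v|<M$, define a distribution $\nu_v$ on one block as follows. Choose the $a_i$ uniformly subject to $\sum_ia_i\equiv v\pmod M$. Then $c=(\sum_ia_i-v)/M$ lies in $\{0,\dots,k+1\}$, and we choose $\by$ uniformly among vectors of weight $c$. The mass function of $\nu_v$ is
\[
\I[\ell=v]\cdot\frac{|\by|!\,(k+1-|\by|)!}{M^k\,(k+1)!}.
\]
Consider a product of $j_1$ bits of the $a_i$ and $j_2$ distinct bits of $\by$, where $j_1+j_2\le k$. Averaging over $\by$ replaces the second factor by a polynomial of degree $j_2$ in $c$. Expand this polynomial in $v$ and the $a_i$. Every resulting term involves at most $k$ of the $a_i$, and any $k$ of them are independent and uniform for every $v$. So the expectation of the product under $\nu_v$ is a polynomial in $v$ of degree at most $j_2$.

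Now let $\ell_j$ and $\by_j$ belong to block $j$, and set
\[
\mu(\bz)=m(\ell_1,\ell_2,\ell_3)\prod_{j=1}^3|\by_j|!\,(k+1-|\by_j|)!\,.
\]
This is a positive multiple of $\sum_\bv m(\bv)\,\nu_{v_1}\otimes\nu_{v_2}\otimes\nu_{v_3}$, so $\mu\,\Gamma(\ell_1,\ell_2,\ell_3)$ is not identically zero. Its inner product with a monomial of degree at most $k$ has the form $\sum_\bv m(\bv)\Gamma(\bv)q(\bv)$ with $\deg q\le k$, which is zero. A circuit for $\mu$ needs only integer arithmetic and a table of the nonzero values of $m$.
\end{proof}

The last step replaces any efficiently computable weight by the indicator of a hyperplane.

\begin{lemma}\label{lem:section}
Let $\mu:\{0,1\}^d\to\Z_{\ge0}$ be computed in binary by a circuit of size $t\ge d$, and let $k\ge1$. There is an affine function $L(\bz,\bz')$ with integer coefficients, where $\bz'$ consists of $\poly(t,k)$ further bits, with the following properties.
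\begin{enumerate}[label=(\roman*)]
\item A point $\bz$ extends to a Boolean zero of $L$ if and only if $\mu(\bz)>0$.
\item For every $\psi:\{0,1\}^d\to\R$, if $\mu\psi$ is $10k$-orthogonal, then $\I[L(\bz,\bz')=0]\,\psi(\bz)$ is $k$-orthogonal.
\end{enumerate}
\end{lemma}

\begin{proof}
We build three systems of constraints, with solution sets $X_1$, $X_2$ and $X_3$. In each of them, the number of solutions extending $\bz$ will be a fixed positive multiple of $\mu(\bz)$. This gives (i).

\paragraph{Quadratic equations over $\F_2$.}
Take a NAND circuit that, given $\bz$ and a nonnegative integer $u$ with as many bits as $\mu$, tests whether $u<\mu(\bz)$. Introduce variables for the bits of $u$ and for the gates. Impose the quadratic equation of each gate, and require the output to be $1$. For each $\bz$, there are exactly $\mu(\bz)$ solutions. Now replace every variable other than $\bz$ by a sum of $10k+1$ fresh variables, which we call its shares. The equations remain quadratic. Let $X_1$ be their solution set.

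We claim that $\I[X_1]\psi$ is $10k$-orthogonal. Consider a character on at most $10k$ bits. If it contains a share, then it omits another share of the same variable. Flipping both preserves $X_1$ and negates the character, so the inner product is zero. If the character involves only $\bz$, the inner product is a multiple of its inner product with $\mu\psi$, which is zero.

\paragraph{Local constraints.}
Write each equation as $q_1+\dots+q_e=0$, where the $q_i$ are monomials of degree at most two. Take a separate $e\times e$ grid graph for this equation, and call the vertices of its first row terminals. Introduce one bit for each edge. Require the edge bits at the $i$th terminal to sum to $q_i$, and those at every other vertex to sum to $0$, over $\F_2$. Each of these constraints involves at most five bits. Since the grid is connected, the constraints can be satisfied exactly when $\sum_iq_i=0$, and the solutions then form a coset of the cycle space. Let $X_2$ be the solution set of all these constraints.

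The character of an edge set $E$ sums to zero over the coset unless $E$ is the cut defined by some vertex set $U$. In that case the character is constant on the coset, with value $(-1)^{\sum_{i\in U}q_i}$, where the sum is over the terminals in $U$. Replacing $U$ by its complement if necessary, we may assume that $U$ contains $j\le e/2$ terminals.

We have $j\le|E|$. Otherwise $E$ would miss some row, some column whose terminal is in $U$, and some column whose terminal is not in $U$. These would form a path from $U$ to its complement that avoids the cut.

Thus, summing a character on at most $5k$ bits over all valid edge assignments gives a function on $X_1$ that depends on at most $10k$ bits. Hence $\I[X_2]\psi$ is $5k$-orthogonal.

\paragraph{One linear equation over $\Z$.}
Consider a local constraint on bits $b_1,\dots,b_j$, where $j\le5$. Introduce a bit $\iota_\alpha$ for each satisfying assignment $\alpha$, and impose the integer equations
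\[
\sum_\alpha\iota_\alpha=1,\qquad\sum_\alpha\alpha_i\iota_\alpha=b_i\quad(1\le i\le j).
\]
They have exactly one Boolean solution if the constraint holds, and none otherwise. Let $X_3$ be the solution set of all these equations. It projects bijectively onto $X_2$, and each of its coordinates is a function of at most five coordinates of $X_2$. Hence $\I[X_3]\psi$ is $k$-orthogonal. Finally, write the equations as $L_i=0$ and put $L=\sum_iH^iL_i$, where $H$ is an integer larger than twice the maximum of all $|L_i|$ on the hypercube. The Boolean zeros of $L$ are exactly $X_3$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:four}]
Apply Lemma~\ref{lem:weighted} with $10k$ in place of $k$, and then Lemma~\ref{lem:section} with $\psi=\Gamma(\ell_1,\ell_2,\ell_3)$. Let $W$ exceed $1$ and all values of the $|\ell_j|$. Then
\[
\sgn(WL+\ell_1)+\sgn(WL+\ell_2)+\sgn(-WL+\ell_3)+\sgn(-WL-1)=\I[L=0]\cdot\Gamma(\ell_1,\ell_2,\ell_3),
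\]
because the four terms cancel whenever the integer $L$ is nonzero. The right side is $k$-orthogonal and not identically zero. Passing from $\{0,1\}$ to $\cube$ coordinates preserves halfspaces and degrees.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lb}}

It suffices to prove the bound separately with exponent $\Omega(r)$ and with exponent $\Omega(\log^c(1/\eps))$.

For the first, let $m\ge3$ be the largest odd integer that is at most $r/4$. For $\bx\in\cube^m$, let $\omega(\bx)$ be the number of coordinates equal to $1$. Then
\[
\sum_{j=1}^m(-1)^{j-1}\sgn\big(\omega(\bx)-j+\tfrac12\big)=2\,\I[\omega(\bx)\text{ is odd}]-1=\chi_{[m]}(\bx).
\]
So $\chi_{[m]}/m$ is an $(m-1)$-orthogonal average of $m$ halfspaces. Lemma~\ref{lem:separate} gives a uniform separated mixture with $4m\le r$ components on at most $r+1$ variables. Its conditional mean is $(m-1)$-orthogonal and has squared norm $1/(4m^2)\ge4/r^2$. Since $\eps\le c/r^2$, Lemma~\ref{lem:junta} applies and gives exponent $\Omega(r)$.

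For the second, choose the largest $k$ for which Proposition~\ref{prop:four} uses $s\le\log(1/\eps)-8$ variables. If $c$ is small enough, then $k=\Omega(\log^c(1/\eps))$ and $k\geq1$. The average $g$ of the four halfspaces is nonzero and takes values in $\frac12\Z$, so $\|g\|_2^2\ge2^{-s-2}$. Lemma~\ref{lem:separate} gives a uniform mixture of four homogeneous classifiers, and a uniform separated mixture of sixteen. Both use at most $s+13$ variables. Their conditional means are $k$-orthogonal and have squared norm at least $2^{-s-4}>8\eps$. Lemma~\ref{lem:junta} gives exponent $\Omega(k)$ for both, which completes the proof.\qed

\section{Conclusion}

Mixtures of polylogarithmically many linear classifiers, and arbitrary functions of that many halfspaces, can be learned on the hypercube in quasi-polynomial time. For mixtures, no SQ algorithm has polynomial complexity, even when the number of components and their separation are both constant.

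Three questions remain. The exponent for mixtures lies between $r+\log^c(1/\eps)$ and $\wt O(r^2\log(1/\eps))$, and we do not know its order. Our algorithm is improper, and it would be useful to output a mixture. Finally, our lower bound uses the randomness of the labels. It leaves open whether the intersection of two halfspaces can be learned from uniform random examples in time $\poly(n,1/\eps)$.

\appendix

\section{Omitted Proofs}\label{app:omitted}

\subsection{Proof of Lemma~\ref{lem:atoms}}

Let $\|a\|$ be the distance from $a\in\R$ to the nearest integer, and put $\varphi(\bt)=\sum_i\|\ip{\bc_i}{\bt}\|^2$. Apply Fourier inversion to the integer-valued vector $\sum_i\frac{x_i+1}{2}\bc_i$. Since $|\cos(\pi a)|\le e^{-4\|a\|^2}$, each of its point probabilities is at most
\[
\int_{[0,1]^s}\prod_i|\cos(\pi\ip{\bc_i}{\bt})|\,d\bt\le\int_{[0,1]^s}e^{-4\varphi(\bt)}\,d\bt.
\]
Divide $[0,1]^s$ into $(2s)^s$ closed cubes of side $1/(2s)$. Fix one of them, and let $\bt_0$ minimize $\varphi$ on it. For $\bt$ in this cube we have $|\ip{\bc_i}{\bt-\bt_0}|\le1/2$, and so
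\[
|\ip{\bc_i}{\bt-\bt_0}|=\|\ip{\bc_i}{\bt-\bt_0}\|\le\|\ip{\bc_i}{\bt}\|+\|\ip{\bc_i}{\bt_0}\|.
\]
Squaring and summing over $i$ gives $(\bt-\bt_0)^\intercal\Sigma(\bt-\bt_0)\le2\varphi(\bt)+2\varphi(\bt_0)\le4\varphi(\bt)$. The cube therefore contributes at most $\int_{\R^s}e^{-\bt^\intercal\Sigma\bt}\,d\bt=\pi^{s/2}/\sqrt{\det\Sigma}$. Summing over the cubes and using $2\sqrt\pi\le4$ proves the lemma.\qed

\subsection{Proof of Corollary~\ref{cor:weights}}

Apply Theorem~\ref{thm:margin} with $b=\lceil\log(4/\eps)\rceil$ and $\lambda=4b$. Then $h\cdot\ell\ge1$ with probability at least $1-\eps/2$. By the Cauchy--Schwarz inequality and Fact~\ref{fact:prob}(d),
\[
\|\ell\|_2^2\le\lambda^{16b}+3\sqrt{\Pr[\cE]}\,\|\ell\|_2^2,
\]
so the coefficient vector of $\ell$ has Euclidean norm at most $2\lambda^{8b}$.

Put $K=\sqrt{(n+1)b}$, and round the $n+1$ coefficients of $K\ell$ independently to adjacent integers, preserving their expectations. By Hoeffding's inequality, the value at any fixed point changes by $K$ or more with probability at most $2e^{-2b}\le\eps/2$. So some rounding defines a halfspace that disagrees with $h$ on at most an $\eps$ fraction of inputs. Its coefficients have norm at most $2K\lambda^{8b}+\sqrt{n+1}=\sqrt n\cdot(1/\eps)^{O(\log\log(1/\eps))}$.\qed

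\end{document}
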